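# Lower bounds for splitting methods for pseudomonotone mixed variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study mixed variational inequalities whose mapping $T$ is pseudomonotone with respect to a convex function $f$. A splitting method may know $f$ completely, use randomness, and query $T$ and its exact resolvents with arbitrary step sizes. We fix the accuracy and bound $\|T\|$, the Lipschitz constant of $f$ and the norm of a solution by 2. One resolvent of $T+\partial f$ then gives an approximate solution, and for monotone $T$ so does an absolute constant number of splitting queries. We prove that no bounded number of queries suffices for pseudomonotone $T$, even in $\mathbb R^3$. If $T$ is $L$-Lipschitz and $L$ is large, the optimal number has order $d\log L$ in dimensions $3\le d\le L$. In unrestricted dimension its order lies between $L^2/\log^2L$ and $L^2$. For outputs in a fixed ball and sufficiently small fixed accuracy, unboundedness holds for every finite, non-affine, polyhedral $f$ in dimension at least three.

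**Mathematics Subject Classification:** 90C33; 90C60; 47J25.

**Keywords:** splitting method, mixed variational inequality, pseudomonotonicity, resolvent, lower bound

## 1 Introduction

Let $H$ be a real Hilbert space, $T:H\to H$ a mapping and $f:H\to\mathbb R$ a continuous convex function. The mixed variational inequality asks for $x^*\in H$ with

$$\langle T(x^*),x-x^*\rangle+f(x)-f(x^*)\ge0,\quad\forall x\in H,\tag{1.1}$$

or, equivalently,

$$0\in T(x^*)+\partial f(x^*).\tag{1.2}$$

For monotone $T$, the two terms of (1.2) can be handled separately. Examples are the Douglas–Rachford method [2], Tseng's method [3], and projective splitting with backward or forward steps [4,5]. Resolvent splitting has also been extended to operators that are individually semimonotone [6,7].

Xia and Zou [1] asked whether splitting can be developed for (1.1), and they assumed only that $T$ is pseudomonotone with respect to $f$. Their weak convergence theorem rests on the following step. Given $z$, $\mu>0$ and $\sigma\in[0,1)$, find $x$ and $v$ such that

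$$v\in T(x)+\partial f(x),\qquad\Big\|v-\frac{z-x}{\mu}\Big\|^2\le\sigma^2\Big(\|v\|^2+\frac{\|z-x\|^2}{\mu^2}\Big).\tag{1.3}$$

This is an inexact resolvent of the sum, with the error criterion of Solodov and Svaiter [8]. The estimates in [1] involve no Lipschitz constant of $T$, and neither do those for resolvent splitting in the monotone case. One may therefore hope to obtain the same estimates from the separate resolvents of $T$ and $\partial f$. Our aim is to decide whether this is possible.

The lower bounds known to us do not answer this question. Ryu's impossibility theorem [9] concerns fixed-point schemes of a prescribed form for monotone operators. Woodworth and Srebro [10] allow proximal queries, but their components are convex. Kornowski and Shamir [11] show that it is hard to get near approximately stationary points of Lipschitz functions, but their oracles are local and so exclude resolvents. On the positive side, Anagnostides et al. [12] solve finite-dimensional variational inequalities under the Minty condition with logarithmic dependence on the Lipschitz constant. Soleymani et al. [13] reduce Minty inclusions to approximate resolvents of the whole operator.

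In this paper, we show that the answer is negative, and we determine the cost of splitting up to logarithmic factors. Let $Q(d,L)$ be the number of queries to $T$ or its resolvents needed to reach a fixed accuracy in $\mathbb R^d$. Here $T$ is $L$-Lipschitz and the other data are normalized as in Section 3. For $d\ge3$ and large $L$, we prove

$$c\min\Big\{d,\frac{L^2}{\ln^2L}\Big\}\le Q(d,L)\le C\min\{d\ln L,\ L^2\},$$

and $Q(d,L)\ge c\,d\ln L$ when $d\le L$. The upper bounds use only values of $T$. Thus exact resolvents of $T$ save at most a factor of order $\ln^2L$, although one resolvent of $T+\partial f$ suffices. We then derive a lower bound for implementing (1.3) and extend the unboundedness to polyhedral functions $f$.

The construction uses the bisection adversary of Nemirovski and Yudin [14], information revealed along a chain as in [15], and the classical description of quasiconvex functions by nested convex sets [16]. Stationary points are also hidden behind a narrow channel in [11]. What we add is a way to make such a construction pseudomonotone with respect to a prescribed $f$ and resistant to resolvents of every step size.

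## 2 Preliminaries

Except in Remark 5.1, $H=\mathbb R^d$ with the Euclidean norm. We write $a\circ b$ for the coordinatewise product of vectors.

**Definition 2.1.** [1] The mapping $T$ is *pseudomonotone with respect to $f$* if, for all $x,x'\in H$,

$$\langle T(x),x'-x\rangle+f(x')-f(x)\ge0\ \Rightarrow\ \langle T(x'),x'-x\rangle+f(x')-f(x)\ge0.$$

**Definition 2.2.** A point $z$ is an *$\varepsilon$-solution* of (1.1) if there are $x\in H$ and $v\in T(x)+\partial f(x)$ with $\|z-x\|\le\varepsilon$ and $\|v\|\le\varepsilon$.

These are the two quantities shown to tend to zero in [1, Theorems 4.4 and 5.2]. A method has to output only $z$, not $x$ or $v$.

The first lemma restates the separation argument of [1,8].

**Lemma 2.1.** Let $T$ be pseudomonotone with respect to $f$, let $x^*$ solve (1.1), and let $v\in T(x)+\partial f(x)$. Then:

(i) $\langle v,x-x^*\rangle\ge\langle T(x),x-x^*\rangle+f(x)-f(x^*)\ge0$.

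(ii) If (1.3) holds, $\|v\|>1/2$ and $h=\mu(1-\sigma^2)/4$, then

$$\langle v,z-x^*\rangle\ge h\|v\|,\qquad\Big\|z-h\frac{v}{\|v\|}-x^*\Big\|^2\le\|z-x^*\|^2-h^2.$$

*Proof.* Part (i) follows from the subgradient inequality and Definition 2.1. Expanding (1.3) gives $\langle v,z-x\rangle\ge\mu(1-\sigma^2)\|v\|^2/2\ge h\|v\|$. Adding (i) gives the first inequality of (ii), which implies the second. ∎

**Lemma 2.2.** [2] Let $A,B$ be maximal monotone, $J_A=(I+A)^{-1}$ and $J_B=(I+B)^{-1}$. The mapping $z\mapsto z-J_Az+J_B(2J_Az-z)$ is firmly nonexpansive. In particular, its iterates satisfy $\sum_k\|z^{k+1}-z^k\|^2\le\|z^0-z^*\|^2$ for every fixed point $z^*$.

**Lemma 2.3.** [17] A half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.

## 3 Splitting methods

**Definition 3.1.** A *splitting method* is given $f$ in full and learns about $T$ through adaptive queries of two kinds:

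- A forward query at $z$ returns $T(z)$.
- A backward query at $(z,\lambda)$, with any $\lambda>0$, returns the whole set $(I+\lambda T)^{-1}(z)$.

The method may use randomness, unlimited memory and unlimited computation. It finally outputs a point of $H$.

Let $\mathcal P(d,L)$ be the class of problems (1.1) in $\mathbb R^d$ such that:

- $f$ is convex and 2-Lipschitz;
- $T$ is $L$-Lipschitz and pseudomonotone with respect to $f$, and $\|T(x)\|\le2$ for all $x$;
- some solution has norm at most 2.

Define $Q(d,L)$ as the least $q$ for which some splitting method with at most $q$ queries returns a $\frac12$-solution, with probability at least $2/3$, on every problem in $\mathcal P(d,L)$.

**Remark 3.1.** Step 1 of [1, Algorithm 3.1] is printed as two equations,

$$x+\lambda g=z+\lambda\xi,\qquad x-\lambda T(x)=(1-\alpha)z+\alpha x-\lambda\xi,$$

with $g\in\partial f(x)$, $\alpha\in(0,2)$ and a bound on $\xi$. The analysis there uses only their consequence (1.3), with $\mu=\lambda/\alpha$. We take (1.3) as the step because the printed system is overdetermined. For $f=0$ it gives $\xi=(x-z)/\lambda$ and $T(x)=(2-\alpha)\xi$. The bound then reads $4\|\xi\|^2\le\sigma^2(\alpha^2+(2-\alpha)^2)\|\xi\|^2$, which forces $x=z$ and $T(z)=0$.

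We next record the upper bounds with which our lower bound will be compared. They follow from standard methods.

**Theorem 3.1.** Let $T$ be bounded, continuous and pseudomonotone with respect to $f$. Let $x^*$ be a solution and $\mu>0$. Then $(I+\mu(T+\partial f))^{-1}(z)$ is nonempty for every $z$. For $z=0$, each of its elements has norm at most $\|x^*\|$ and is a $(\|x^*\|/\mu)$-solution. In particular, one exact step (1.3) with $\mu=4$ gives a $\frac12$-solution on $\mathcal P(d,L)$.

*Proof.* The mapping $x\mapsto(I+\mu\partial f)^{-1}(z-\mu T(x))$ is continuous with bounded range, so it has a fixed point by Brouwer's theorem. For $z=0$, Lemma 2.1(i) with $v=-x/\mu$ gives $\|x\|^2\le\langle x,x^*\rangle$. ∎

**Theorem 3.2.** On $\mathcal P(d,L)$, deterministic splitting methods find a $\frac12$-solution with at most:

(i) $5184$ queries, if $T$ is monotone;

(ii) $2+\min\{1000L^2,\ 5d\ln(1+22L)\}$ forward queries, in general;

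(iii) the number of queries in (ii) with $L'$ in place of $L$, if $f$ has an $L'$-Lipschitz gradient, $L'>0$.

*Proof.* Let $x^*$ be a solution with $\|x^*\|\le2$.

(i) Apply Lemma 2.2 with $A=T$, $B=\partial f$, $z^0=0$ and $z^*=x^*+T(x^*)$. Since $\|z^*\|\le4$, one of the first $5184$ steps has length at most $1/18$. At that step put $x=J_Az^k$, $x'=J_B(2x-z^k)$ and $g=2x-z^k-x'\in\partial f(x')$. Then $T(x)+g=x-x'$ and $\|x-x'\|\le1/18$.

By Theorem 3.1 there are $\bar x$ and $\bar g\in\partial f(\bar x)$ with $v:=x-\bar x=T(\bar x)+\bar g$. Monotonicity gives

$$0\le\langle T(\bar x)-T(x),\bar x-x\rangle+\langle\bar g-g,\bar x-x'\rangle\le-\|v\|^2+\frac{\|v\|+4}{18}.$$

Hence $\|v\|\le1/2$, and $x$ is a $\frac12$-solution.

(ii) Let $\mu=1/(2L)$. Given $z$, two queries produce Tseng's pair [3]

$$x=(I+\mu\partial f)^{-1}(z-\mu T(z)),\qquad v=(z-x)/\mu+T(x)-T(z).$$

It satisfies (1.3) with $\sigma=1/2$. If $\|v\|\le1/2$, output $x$. Otherwise Lemma 2.1(ii) applies with $h=3/(32L)$. Starting from $0$, the update $z\mapsto z-hv/\|v\|$ can therefore occur at most $4/h^2<500L^2$ times.

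Alternatively, use $v$ as a cut, in the manner of [12]. Start with the ball of radius $2+h$ about $0$. Let $z$ be the centroid of the current body, and keep the part where $\langle v,\cdot-z\rangle\le0$. The ball of radius $h$ about $x^*$ is always kept. By Lemma 2.3, there are at most $\frac52d\ln(1+2/h)$ cuts.

(iii) Let $\mu=1/(2L')$. A backward query gives $x\in(I+\mu T)^{-1}(z-\mu\nabla f(z))$, and hence $T(x)$. This set is nonempty by Brouwer's theorem. With $v=T(x)+\nabla f(x)$, condition (1.3) holds for $\sigma=1/2$. Continue as in (ii). ∎

## 4 Preliminary results for a family of problems

Fix integers $n,m\ge1$ with $2n+1\le d$. Write

$$x=(y,u,\zeta)\in\mathbb R^{n+1}\times\mathbb R^n\times\mathbb R^{d-2n-1},\qquad f_0(x)=\|\bar y-u\|,$$

where $\bar y=(y_1,\dots,y_n)$. Throughout this section we assume:

**(A)** $f$ is convex and $\Lambda$-Lipschitz, and $f\ge f_0$.

The main case is $f=f_0$, with $\Lambda=\sqrt2$.

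Our mapping will act only in the $y$-directions, so its resolvents cannot change $u$. Its dependence on $f(x)$ will hide the solution unless $u$ is already close to the right value.

Put

$$K=nm+1,\qquad\gamma=\frac{2^{-m}}{\sqrt n},\qquad\delta=\frac{\gamma}{2\ln(4K)},\qquad\text{so that }e^{-\gamma/\delta}=\frac1{16K^2}.$$

Assign stage $j\in\{1,\dots,K\}$ to the coordinate $i(j)=\lceil j/m\rceil$. A string $b\in\{-1,1\}^K$ determines intervals $I_j=[l_j,r_j]$ as follows. In each coordinate $i\le n$, start with $[-n^{-1/2},n^{-1/2}]$ and bisect it $m$ times. At stage $j$, keep the left half if $b_j=-1$ and the right half if $b_j=1$, and call it $I_j$. For the last stage, which has $i(K)=n+1$, set $I_K=[b_K-\frac12,b_K+\frac12]$.

Let $o_i$ be the midpoint of the last interval in coordinate $i$. Then

$$[o_{i(j)}-\gamma,\ o_{i(j)}+\gamma]\subset I_j\quad\text{for all }j.\tag{4.1}$$

Define

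$$\varphi_j(\theta)=e^{(\theta-r_j)/\delta}+e^{(l_j-\theta)/\delta}.$$

We have $|\delta\varphi_j'|\le\varphi_j$ and $\delta^2\varphi_j''=\varphi_j$. Also, $\varphi_j\ge1$ outside $\operatorname{int}I_j$.

For $t>0$, switch on the stages in order, using the weights

$$c_j(t)=\min\{1,(t-j+1)_+\}\quad(j<K),\qquad c_K(t)=(t-K+1)_+.$$

For $y\in\mathbb R^{n+1}$ and $s\ge0$, set

$$E_i(y,t)=\sum_{j:\,i(j)=i}c_j(t)\varphi_j(y_i),\qquad P_i=\delta\frac{\partial E_i}{\partial y_i},\qquad G(y,s,t)=\sum_{i=1}^{n+1}E_i+e^{s/\delta}\|E\|.$$

The function $G$ is continuous and increases strictly in $t$ from $0$ to $\infty$. Hence $G(y,s,t)=1$ has a unique root $t=\tau(y,s)$, and $\tau$ is continuous. Define

$$F(y,s)=\frac{\nabla_yG}{\partial_sG}\big(y,s,\tau(y,s)\big),\qquad T_b(x)=\big(F(y,f(x)),\,0,\,0\big).\tag{4.2}$$

Write $a=E/\|E\|$ and $p=P/\|E\|$, both evaluated at $t=\tau(y,s)$, and let $\omega=e^{-s/\delta}$. Differentiation gives

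$$F_i=(\omega+a_i)p_i,\qquad|p_i|\le a_i,\quad\|a\|=1,\quad0<\omega\le1.\tag{4.3}$$

**Theorem 4.1.** Under (A), $\|T_b\|\le2$ and $T_b$ is pseudomonotone with respect to $f$.

*Proof.* The bound follows from (4.3).

For fixed $t$, each $E_i$ and each $e^{s/\delta}E_i$ is a nonnegative combination of exponentials of affine functions of $(y,s)$. The Euclidean norm is convex and is nondecreasing on the nonnegative orthant. Thus $G(\cdot,\cdot,t)$ is convex.

Given $x,x'$, put $s=f(x)$, $s'=f(x')$, $t=\tau(y,s)$ and $t'=\tau(y',s')$. The gradient inequality gives

$$G(y',s',t)-1\ge\partial_sG(y,s,t)\,\big[\langle T_b(x),x'-x\rangle+f(x')-f(x)\big],\tag{4.4}$$

where $\partial_sG>0$. If the bracket is nonnegative, then $t'\le t$, so $G(y,s,t')\le1$. Exchanging $x$ and $x'$ in (4.4) now yields $\langle T_b(x'),x-x'\rangle+f(x)-f(x')\le0$. ∎

**Theorem 4.2.** Under (A), $T_b$ is Lipschitz with constant $(16+6\Lambda)/\delta$.

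*Proof.* Consider a segment $\theta\mapsto(y,s)+\theta(w,\eta)$, $0\le\theta\le1$, in $\mathbb R^{n+1}\times[0,\infty)$. For each integer $k\ge1$, the set $\{\tau\ge k\}=\{G(\cdot,\cdot,k)\le1\}$ is convex. After removing finitely many points, the segment therefore consists of open pieces on each of which $\tau$ stays in one of

$$(0,1),\ [1,2),\ \dots,\ [K-1,\infty).$$

On the $k$th of these ranges, $c_k(t)=t-k+1$ and the other weights are constant. The resulting formula for $G$ is smooth and has positive $t$-derivative. By the implicit function theorem, $\tau$ is continuously differentiable on each piece.

Fix such a piece. Let $i=i(k)$, let $\mathbf e_i$ be the $i$th unit vector, and let a dot denote $\delta\,d/d\theta$. Then

$$\frac{\dot E}{\|E\|}=p\circ w+\beta\mathbf e_i,\qquad\frac{\dot P}{\|E\|}=a\circ w+\beta'\mathbf e_i,\qquad\dot\omega=-\eta\omega,$$

where $\beta=\dot\tau\varphi_k/\|E\|$ and $\beta'=\dot\tau\delta\varphi_k'/\|E\|$. In particular, $|\beta'|\le|\beta|$.

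Differentiating $G=1$ and multiplying by $\omega/\|E\|$, we get $\langle F,w\rangle+(\omega+a_i)\beta+\eta=0$. Hence

$$(\omega+a_i)|\beta|\le B:=2\|w\|+|\eta|.\tag{4.5}$$

The number $\kappa=\langle a,\dot E\rangle/\|E\|$ therefore satisfies $|\kappa|\le\|w\|+B$. Moreover,

$$\dot a=p\circ w+\beta\mathbf e_i-\kappa a,\qquad\dot p=a\circ w+\beta'\mathbf e_i-\kappa p,$$

$$\dot F=-\eta\omega p+(\omega\mathbf 1+a)\circ\dot p+p\circ\dot a.$$

By (4.3) and (4.5),

$$\|\dot F\|\le|\eta|+(2\|w\|+B+2|\kappa|)+(\|w\|+B+|\kappa|)\le16\|w\|+6|\eta|.$$

Since $F$ is continuous, we may integrate over the whole segment. Taking $w=y'-y$ and $\eta=f(x')-f(x)$ gives the result. ∎

**Theorem 4.3.** Let $f=f_0$.

(i) There is $x^*$ with $T_b(x^*)=0$, $f_0(x^*)=0$ and $\|x^*\|\le\sqrt3$. In particular, $x^*$ solves (1.1).

(ii) If $v\in T_b(x)+\partial f_0(x)$ and $\|v\|\le1/2$, then $b_Ky_{n+1}>1/2$.

*Proof.* (i) Let $y_i^*$ minimize the coercive function $y_i\mapsto E_i(y,K)$. By symmetry, $y^*_{n+1}=b_K$. By (4.1),

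$$G(y^*,0,K)\le2\sum_iE_i(o,K)\le4Ke^{-\gamma/\delta}<1.$$

Thus $\tau(y^*,0)>K$. For $t>K$, each $E_i(\cdot,t)$ is a positive multiple of $E_i(\cdot,K)$. Consequently $P=0$ at $y^*$, and $F(y^*,0)=0$.

The same estimate gives $\varphi_j(y^*_{i(j)})<1$ for all $j$, so $|y_i^*|\le n^{-1/2}$ for $i\le n$. Take $x^*=(y^*,\bar y^*,0)$.

(ii) We have $v=(F+(g,0),-g,0)$ with $\|g\|\le1$, and $\|g\|=1$ unless $\bar y=u$. Hence $\bar y=u$ and $s=f_0(x)=0$. Also,

$$\|F\|\le\|F+(g,0)\|+\|g\|\le\sqrt2\,\|v\|<3/4.\tag{4.6}$$

Suppose that $\tau(y,0)\le K$, so that all weights are at most 1. Write $E_i=E_i^++E_i^-$, separating the increasing from the decreasing exponentials. Then $P_i=E_i^+-E_i^-$.

By (4.1), if $y_i\ge o_i$, every decreasing exponential in coordinate $i$ is at most $e^{-\gamma/\delta}$. If $y_i\le o_i$, the same holds for every increasing one. Therefore

$$\|E\|-\|P\|\le\sum_i(E_i-|P_i|)=2\sum_i\min\{E_i^+,E_i^-\}\le2Ke^{-\gamma/\delta}=\frac1{8K}.$$

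On the other hand, $1=G\le(\sqrt{n+1}+1)\|E\|\le2K\|E\|$. It follows that $\|p\|\ge3/4$. Since $\omega=1$, (4.3) gives $\|F\|\ge3/4$, contradicting (4.6).

Thus $\tau(y,0)>K$. Then $\varphi_K(y_{n+1})\le G(y,0,K)<1$, so $y_{n+1}\in\operatorname{int}I_K$. ∎

The next result shows that a resolvent cannot skip a stage, whatever its step size.

**Theorem 4.4.** Assume (A). Let $z$ have middle component $u$, and suppose that $u_{i(k)}\notin\operatorname{int}I_k$ for some $k<K$. If $b'$ agrees with $b$ in the first $k$ places, then

$$T_{b'}(z)=T_b(z),\qquad(I+\lambda T_{b'})^{-1}(z)=(I+\lambda T_b)^{-1}(z)\quad\text{for all }\lambda>0.$$

*Proof.* Let $x$ be any point with middle component $u$. Put $i=i(k)$ and $s=f(x)$. By (A), $s\ge|y_i-u_i|$, and so

$$G(y,s,k)>e^{s/\delta}\varphi_k(y_i)\ge\varphi_k(u_i)\ge1.$$

Hence $\tau(y,s)<k$. For $t\le k$, the function $G(\cdot,\cdot,t)$ depends only on $b_1,\dots,b_k$. Thus $T_b$ and $T_{b'}$ coincide on the entire affine subspace of points with middle component $u$. By (4.2), this subspace contains $z$ and both resolvent sets. ∎

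## 5 Complexity analysis

We first bound the information that a splitting method can gather about $b$.

**Theorem 5.1.** Assume (A), and choose $b$ uniformly at random. If a splitting method makes at most $q$ queries to $T_b$ and outputs $z$, then

$$\Pr(b_Kz_{n+1}>0)\le\frac12+\frac qK.$$

*Proof.* By conditioning on the method's random choices, we may assume that it is deterministic. We may also assume that it makes exactly $q$ queries.

Define the *depth* of a query with middle component $u$ as the least $k<K$ with $u_{i(k)}\notin\operatorname{int}I_k$, or as $K$ if there is none. Let $k_\nu$ be the largest depth among the first $\nu$ queries, with $k_0=0$.

By Theorem 4.4 and induction on $\nu$, every string that agrees with $b$ in its first $k_\nu$ places produces the same first $\nu$ queries, depths and answers. Condition on $k_\nu=l$ and on $b_1,\dots,b_l$. The next query is then fixed, and the remaining bits are independent and uniform.

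For $j\ge0$, the event $k_{\nu+1}>l+j$ requires $l+j<K$ and

$$u_{i(k)}\in\operatorname{int}I_k,\qquad k=l+1,\dots,l+j.$$

Given the preceding bits, the two choices of $I_k$ have disjoint interiors. This event therefore has conditional probability at most $2^{-j}$. Summing over $j$ gives $\mathbb E(k_{\nu+1}-k_\nu)\le2$. Markov's inequality yields $\Pr(k_q=K)\le2q/K$.

Conditionally on $k_q<K$, the bit $b_K$ is uniform and independent of the output. The probability in the statement is thus at most $\frac12+\frac12\Pr(k_q=K)$. ∎

We can now prove the main result.

**Theorem 5.2.** (i) If $n,m\ge1$, $d\ge2n+1$ and

$$L\ge50\cdot2^m\sqrt n\,\ln(4nm+4),\tag{5.1}$$

then $Q(d,L)\ge(nm+1)/6$. In particular, $Q(3,L)\to\infty$ as $L\to\infty$.

(ii) There are absolute constants $c,C,L_0>0$ such that, for all $d\ge3$ and $L\ge L_0$,

$$c\min\Big\{d,\frac{L^2}{\ln^2L}\Big\}\le Q(d,L)\le C\min\{d\ln L,\ L^2\}.$$

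If also $d\le L$, then $c\,d\ln L\le Q(d,L)\le C\,d\ln L$.

*Proof.* (i) Take $f=f_0$. The right side of (5.1) equals $25/\delta$, and $16+6\sqrt2<25$. By Theorems 4.1–4.3, every pair $(T_b,f_0)$ belongs to $\mathcal P(d,L)$. By Theorem 4.3(ii), every $\frac12$-solution $z$ satisfies $b_Kz_{n+1}>0$. Theorem 5.1 gives $\frac23\le\frac12+Q(d,L)/K$.

(ii) The upper bounds follow from Theorem 3.2(ii). For the first lower bound, take

$$m=1,\qquad n=\min\Big\{\Big\lfloor\frac{d-1}2\Big\rfloor,\ \Big\lfloor\Big(\frac{L}{200\ln L}\Big)^2\Big\rfloor\Big\}.$$

For large $L$ we have $n\ge1$ and $4n+4\le L^2$, so (5.1) holds. Note that $\lfloor(d-1)/2\rfloor\ge d/4$.

If $d\le L$, take $n=\lfloor(d-1)/2\rfloor$ and $m=\lfloor\frac14\log_2L\rfloor$. The right side of (5.1) is at most $50L^{3/4}\ln(8L^2)$, which is at most $L$ for large $L$. In both cases, apply (i). ∎

The same lower bounds apply, up to a constant factor, to a single step of the algorithm in [1].

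**Theorem 5.3.** Fix $\mu>0$ and $\sigma\in[0,1)$. Suppose that a deterministic procedure finds a pair satisfying (1.3), for every $z$ and every problem in $\mathcal P(d,L)$, using at most $q$ forward or backward queries. Then

$$q\ge\frac{Q(d,L)}{1+64\mu^{-2}(1-\sigma^2)^{-2}}.$$

*Proof.* Start at $z=0$ and call the procedure. If $\|v\|\le1/2$, output $x$. Otherwise replace $z$ by $z-hv/\|v\|$, where $h=\mu(1-\sigma^2)/4$, and repeat. By Lemma 2.1(ii), at most $1+4/h^2$ calls are made. ∎

Theorem 3.2(iii) shows that the obstruction disappears when $f$ has a Lipschitz gradient. We now show that it is present for every non-affine polyhedral $f$, including the $\ell_1$-norm.

**Theorem 5.4.** Let $d\ge3$, and let $f$ be a non-affine maximum of finitely many affine functions on $\mathbb R^d$. There is $R_0>0$, and for each $R>0$ there is $\varepsilon>0$, with the following property. For every $q$ and every splitting method with at most $q$ queries, there is a Lipschitz mapping $T$ such that:

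(i) $T$ is pseudomonotone with respect to $f$, $\|T\|\le R_0$, and (1.1) has a solution of norm at most $R_0$;

(ii) the method returns an $\varepsilon$-solution of norm at most $R$ with probability less than $2/3$.

*Proof.* Represent $f$ so that each affine piece is the unique maximum somewhere. No three pieces agree on a hyperplane, since one would then be a convex combination of the other two. Points with three or more active pieces therefore lie in a finite union of affine subspaces of codimension at least two.

The complement of this union is dense and connected, so it cannot be covered by the disjoint open sets on which a single piece is active. Hence exactly two pieces $\ell_+,\ell_-$ are active at some point $x_0$. Let $\ell=(\ell_++\ell_-)/2$.

Use the coordinates of Section 4 with $n=1$. For a suitable orthogonal matrix $U$, a suitable $\alpha>0$ and sufficiently small $r>0$,

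$$\tilde f(x):=\frac{(f-\ell)(x_0+rUx)}{\alpha r}=\max\{y_1-u,\ u-y_1,\ \ell_1(x),\dots,\ell_N(x)\},$$

where the remaining pieces $\ell_j$, if any, are at most $-1$ on $\{\|x\|\le2\}$. The function $\tilde f$ satisfies (A) with some $\Lambda\ge\sqrt2$. Construct $T_b$ from $\tilde f$, and define

$$T(x_0+rUx)=\alpha UT_b(x)-\nabla\ell.$$

This change multiplies the expressions in Definition 2.1 by $\alpha r$. It also turns each query to $T$ into one query to $T_b$.

The point $x^*$ of Theorem 4.3(i) has $\tilde f(x^*)=f_0(x^*)=0$. It therefore minimizes $\tilde f$ and still satisfies $T_b(x^*)=0$. Together with Theorems 4.1 and 4.2, this shows that $T$ is Lipschitz and satisfies (i), with $R_0$ independent of $m$ and $b$.

Put

$$R'=\frac{R+\|x_0\|}{r},\qquad\varepsilon'=\frac1{2+4\Lambda(R'+3)},\qquad\varepsilon=\min\{\alpha,r\}\,\varepsilon'.$$

An $\varepsilon$-solution of norm at most $R$ corresponds to an $\varepsilon'$-solution $z$ for $(T_b,\tilde f)$ with $\|z\|\le R'$. Choose $x$ and $v=T_b(x)+g$ as in Definition 2.2.

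Write $g$ as a convex combination of gradients of pieces active at $x$. Let $\theta$ be the total weight of $\ell_1,\dots,\ell_N$. Evaluating the same combination of pieces at $x^*$ gives

$$\tilde f(x)+\langle g,x^*-x\rangle\le-\theta.$$

By Lemma 2.1(i),

$$\theta\le\langle v,x-x^*\rangle\le\varepsilon'(R'+3)<1.$$

Thus one of the pieces $\pm(y_1-u)$ is active. Consequently $\tilde f(x)=f_0(x)$, and $T_b(x)$ has the same value as in the construction from $f_0$.

Renormalizing the weights of these two pieces gives $g_0\in\partial f_0(x)$ with $\|g-g_0\|\le2\Lambda\theta$. Hence

$$\|T_b(x)+g_0\|\le\varepsilon'+2\Lambda\theta\le\tfrac12.$$

Theorem 4.3(ii) gives $b_Ky_2>1/2$, and so $b_Kz_2>0$. Choose $m$ with $K=m+1>6q$. By Theorem 5.1, statement (ii) holds for some $b$. ∎

For affine $f$, the resolvent in Theorem 3.1 is a single backward query to $T$. Theorem 5.4 therefore identifies exactly the finite polyhedral functions with this obstruction in dimension at least three.

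**Remark 5.1.** When $f=f_0$, the variable $\zeta$ may range over any Hilbert space. The mapping $T_b$ depends on finitely many coordinates and has finite-dimensional range, so it is weakly continuous. The examples thus satisfy assumptions (A₁)–(A₃) of [1] with $X=H$. The first method in Theorem 3.2(ii) does not depend on the dimension. In every infinite-dimensional Hilbert space, the optimal number of queries consequently lies between $cL^2/\ln^2L$ and $CL^2$ for $L\ge L_0$.

**Remark 5.2.** The lower bounds concern the cost of splitting and do not contradict convergence of the iteration based on (1.3). They cover resolvents in the given inner product, but not resolvents with arbitrary matrix preconditioners. We have not determined whether $Q(2,L)$ is bounded, or whether the factor $\ln^2L$ can be removed.
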